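\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}

\newcommand{\DL}{\mathcal{DL}_{\mathbf{D}}^{4,\!\times}}
\newcommand{\flqsr}{\mathsf{4LQS^R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Max}{\mathsf{Max}}

\title{A direct approach to ABox reasoning services for the description logic $\DL$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cantone, Nicolosi-Asmundo, and Santamaria showed that Higher Order Conjunctive Query Answering (HOCQA) is decidable for the description logic $\DL$ by translating it into a fragment of set theory. We give a short, self-contained proof inside the description logic: a model remains a model when its unnamed elements are deleted, apart from one witness for each domain and each data type.

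As in the original reduction, the meaning of the data types is here chosen together with the model. Under this reading, recognizing a solution is NP-complete, and the solutions over a given finite set of names can be listed in single-exponential time. The same lemma also handles a data type map fixed in advance. In that case HOCQA is decidable if and only if one can decide whether a data type term has at most a given number of values.
\end{abstract}

\section{Introduction}

The description logic $\DL$ arose from the application of Computable Set Theory to the semantic web. It was introduced in \cite{cqa} as an extension of the logic of \cite{rr15}, and it combines Boolean operations on concepts and roles with arbitrary role chains, cardinality restrictions, and data types. Existential and minimum cardinality restrictions may occur only on the left of an inclusion, and their duals only on the right.

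In \cite{source}, Cantone, Nicolosi-Asmundo, and Santamaria gathered the main ABox reasoning tasks into a single problem, \emph{Higher Order Conjunctive Query Answering} (HOCQA), in which query variables may also stand for concept and role names. Their main result \cite[Theorem~1]{source} is that HOCQA is decidable for $\DL$. The proof uses a translation into the set-theoretic fragment $\flqsr$, with more than forty clauses and twelve groups of auxiliary constraints. It then invokes the decidability of $\flqsr$, which rests on a small model construction for four levels of sets \cite{4lqs}. The same paper gives a KE-tableau procedure for the translated formulae, with a double-exponential time bound. The later treatments \cite{reasoner,journal} refine the tableau and retain the translation.

In this paper we prove the theorem without the translation, the set theory, or the tableau. Every statement of $\DL$ is an inclusion, a role chain, or an upper bound on a number of successors. All three survive the deletion of unnamed elements, so it is enough to inspect interpretations with linearly many elements. The proof consists of Lemma~\ref{lem} and a few further lines, and it calls on no earlier decidability result.

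Data types require some care. The translation of \cite{source} never consults the actual meaning of data types, facets, or constants, and so leaves that meaning to be chosen with the model. We call this the \emph{open} reading. Theorem~\ref{thm:open} proves decidability under it, for the whole logic, and Theorem~\ref{thm:alg} lowers the time bound to a single exponential. The definitions of \cite{source} can also be taken to fix that meaning in advance. Under this \emph{fixed} reading an effectiveness hypothesis is unavoidable, and Theorem~\ref{thm:fixed} derives a necessary and sufficient one from the same lemma.

The underlying ideas are classical. Passing to the named elements is the argument for the Bernays--Sch\"onfinkel--Ramsey class \cite{bs,ramsey}. The relativized models of \cite{4lqs} and the models read off tableau branches in \cite{source} are related constructions. Enlarging a model of a universal sentence by copies of suitable elements goes back to Ramsey \cite{ramsey}. The closest precedents for Theorem~\ref{thm:fixed} are \cite{fontaine,wpk}, where that class is combined with other theories through cardinalities, in \cite{wpk} those of Venn regions. NP bounds for description logics over a given finite domain appear in \cite{grs}. Our contribution is to apply these ideas directly to $\DL$, where deleting and copying elements are two cases of one elementary lemma.

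\section{Preliminaries}

\subsection{The logic $\DL$}

We recall the language from \cite{source,cqa}. It has concept names $A$, abstract role names $S$ (including the universal role $U$), concrete role names $T$, individual names $a,b$, and a finite set $N_D$ of data types $d$. Each data type comes with its own facets $f$ and constants $e$. Data type terms, concepts, abstract roles, and concrete roles are generated by
\begin{align*}
t &\longrightarrow d \mid f \mid \{e\},\\
C &\longrightarrow A \mid \{a\} \mid \top \mid \bot \mid \exists R.\mathit{Self} \mid \exists R.\{a\} \mid \exists P.\{e\},\\
R &\longrightarrow S \mid R^- \mid \mathit{id}(C) \mid C_1\times C_2 \mid R_{C_1|C_2},\\
P &\longrightarrow T \mid P_{C|t},
\end{align*}
each of the four kinds being also closed under $\neg$, $\sqcap$, and $\sqcup$. Either subscript in $R_{C_1|C_2}$ and $P_{C|t}$ may be omitted. The data ranges of \cite{source,cqa} are covered, since enumerations and facet expressions are Boolean combinations of terms $d$, $f$, and $\{e\}$. We call $A$, $S$, $T$, $d$, $f$, $\{a\}$, and $\{e\}$ the \emph{basic terms}. To treat both kinds of role at once, we let $(W,F,o)$ stand either for an abstract role, a concept, and an individual name, or for a concrete role, a data type term, and a constant.

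An \emph{interpretation} $\I$ has two disjoint nonempty domains, a set $\Delta^\I$ of \emph{individuals} and a set $V^\I$ of \emph{values}. It assigns
\[
a^\I\in\Delta^\I,\qquad A^\I\subseteq\Delta^\I,\qquad S^\I\subseteq\Delta^\I\times\Delta^\I,\qquad T^\I\subseteq\Delta^\I\times V^\I,
\]
with $U^\I=\Delta^\I\times\Delta^\I$. The data types denote nonempty, pairwise disjoint subsets of $V^\I$, and $f^\I\subseteq d^\I$ and $e^\I\in d^\I$ for the facets and constants of $d$. The symbols $\top,\bot,\neg,\sqcap,\sqcup,\times$ and the converse $R^-$ have their usual meaning, complements being taken within the appropriate domain or product of domains. Moreover,
\begin{align*}
\{o\}^\I&=\{o^\I\}, &
(W_{C|F})^\I&=W^\I\cap(C^\I\times F^\I),\\
\mathit{id}(C)^\I&=\{\langle x,x\rangle : x\in C^\I\}, &
(\exists R.\mathit{Self})^\I&=\{x:\langle x,x\rangle\in R^\I\},\\
&&(\exists W.\{o\})^\I&=\{x:\langle x,o^\I\rangle\in W^\I\},
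\end{align*}
where an omitted subscript imposes no condition. If $\langle x,y\rangle\in W^\I$, we call $y$ a \emph{$W$-successor} of $x$.

We use three forms of statement:
\begin{itemize}
\item[-] an \emph{inclusion} $E_1\sqsubseteq E_2$, between terms of the same kind, holds if $E_1^\I\subseteq E_2^\I$;
\item[-] a \emph{chain} $R_1\ldots R_m\sqsubseteq R$ holds if $R_1^\I\circ\dots\circ R_m^\I\subseteq R^\I$;
\item[-] a \emph{bound} $\Max_n(W)$ holds if every individual has at most $n$ $W$-successors.
\end{itemize}
Table~\ref{tab} lists all the other RBox, TBox, and ABox statements of \cite{source} and expresses their usual meaning in these forms. Accordingly, a \emph{knowledge base} is a finite set of inclusions, chains, and bounds. A \emph{model} is an interpretation satisfying all of them, and a knowledge base that has one is \emph{consistent}.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
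\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|l||l|l|}
\hline
Statement & Meaning & Statement & Meaning\\
\hline
$E_1\equiv E_2$ & $E_1\sqsubseteq E_2$, $E_2\sqsubseteq E_1$ & $C\sqsubseteq\forall W.F$ & $\Max_0(W_{C|\neg F})$\\
$\mathsf{Sym}(R)$ & $R^-\sqsubseteq R$ & $\exists W.F\sqsubseteq C$ & $\Max_0(W_{\neg C|F})$\\
$\mathsf{Asym}(R)$ & $R^-\sqsubseteq\neg R$ & $C\sqsubseteq{\leq_n}W.F$ & $\Max_n(W_{C|F})$\\
$\mathsf{Ref}(R)$ & $\mathit{id}(\top)\sqsubseteq R$ & ${\geq_{n+1}}W.F\sqsubseteq C$ & $\Max_n(W_{\neg C|F})$\\
$\mathsf{Irref}(R)$ & $\mathit{id}(\top)\sqsubseteq\neg R$ & ${\geq_0}W.F\sqsubseteq C$ & $\top\sqsubseteq C$\\
$\mathsf{Dis}(W_1,W_2)$ & $W_1\sqsubseteq\neg W_2$ & $o:F$ & $\{o\}\sqsubseteq F$\\
$\mathsf{Tra}(R)$ & $RR\sqsubseteq R$ & $(a,o):W$ & $\{a\}\sqsubseteq\exists W.\{o\}$\\
$\mathsf{Fun}(W)$ & $\Max_1(W)$ & $a=b$ & $\{a\}\sqsubseteq\{b\}$\\
 & & $a\neq b$ & $\{a\}\sqsubseteq\neg\{b\}$\\
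\hline
\end{tabular}
\medskip
\caption{The remaining statements of $\DL$.}\label{tab}
\end{table}

\subsection{Data type maps}

A \emph{data type map} $\D$ \cite{mh} specifies nonempty, pairwise disjoint sets $d^\D$, together with subsets $f^\D\subseteq d^\D$ and elements $e^\D\in d^\D$ for the facets and constants of each $d$. A \emph{$\D$-model} is a model that gives these symbols the meaning specified by $\D$. Under the \emph{open reading} all models are admitted. Under the \emph{fixed reading} only the $\D$-models for one given $\D$ are admitted. The two differ: if there is a single data type and $\D$ makes it infinite, then $\{\mathsf{Fun}(T),\mathsf{Fun}(\neg T)\}$ has a model with two values but no $\D$-model.

When a knowledge base $\K$ is under discussion, terms and interpretations are taken over its \emph{vocabulary}, which consists of $N_D$ and the symbols occurring in $\K$. Nothing is lost, since the other symbols can be interpreted afterwards without affecting $\K$.

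\section{ABox reasoning services for $\DL$ knowledge bases}

A \emph{higher order conjunctive query} $Q$ is a conjunction, possibly empty, of atoms $C(a)$, $W(a,o)$, $o=o'$ and their negations, where any argument, and any predicate $C$ or $W$, may be a variable. A \emph{substitution} $\sigma$ for $Q$ replaces each argument variable by an individual name or a constant, and each predicate variable by a concept or role name of its kind, so that $Q\sigma$ is well formed. It is a \emph{solution} w.r.t.\ a knowledge base $\KB$ if some admitted model of $\KB$ satisfies $Q\sigma$. The \emph{HOCQA problem} \cite{source} asks for the \emph{answer set} $\Sigma$ of all solutions.

As there are infinitely many names, $\Sigma$ may be infinite. We say that HOCQA is \emph{decidable} if $\sigma\in\Sigma$ can be decided from $\KB$, $Q$, and $\sigma$. For any finite set $\N$ of names and constants, one can then compute the set $\Sigma_\N$ of the solutions with range in $\N$ by trying all candidates. In \cite{source} the candidates are drawn from the knowledge base.

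Observe that $Q\sigma$ is itself a knowledge base. Its atoms say, respectively,
\[
\{a\}\sqsubseteq C,\qquad \{a\}\sqsubseteq\exists W.\{o\},\qquad \{o\}\sqsubseteq\{o'\},
\]
and, the left-hand sides being singletons, negating an atom amounts to negating the right-hand side. Hence
\begin{equation}\label{eq:red}
\sigma\in\Sigma\quad\Longleftrightarrow\quad \KB\cup Q\sigma\ \text{ has an admitted model}.
\end{equation}

We need one lemma. Given a model $\I$ of a knowledge base $\K$, call a value \emph{counted} if it is a $P$-successor of some individual, for some bound $\Max_n(P)$ of $\K$ on a concrete role.

\begin{lemma}\label{lem}
Let $\I$ be a model of $\K$, let $\J$ be an interpretation with $\Delta^\J\subseteq\Delta^\I$, and let $h\colon V^\J\to V^\I$. Extend $h$ by the identity on $\Delta^\J$, and componentwise to pairs. Suppose that
\begin{itemize}
\item[(i)] $E^\J=h^{-1}(E^\I)$ for every basic term $E$;
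\item[(ii)] every counted value of $\I$ has at most one preimage under $h$.
\end{itemize}
Then $\J$ is a model of $\K$.
\end{lemma}

\begin{proof}
The equation in (i) extends to all terms by induction. It holds for $\top$ and $\bot$. Inverse images commute with Boolean operations, converses, and products, and hence with the formation of $W_{C|F}$. The cases $\mathit{id}(C)$ and $\exists R.\mathit{Self}$ follow because $h$ is the identity on individuals. Finally, (i) for $\{o\}$ gives $h(o^\J)=o^\I$. So, for $x\in\Delta^\J$, we have $\langle x,o^\J\rangle\in W^\J$ if and only if $\langle x,o^\I\rangle\in W^\I$, which settles $\exists W.\{o\}$.

Now consider the statements of $\K$. Inclusions are preserved by inverse images. For a chain $R_1\ldots R_m\sqsubseteq R$, a path along $R_1,\ldots,R_m$ in $\J$ is also such a path in $\I$, so the pair of its endpoints lies in $R^\I$ and therefore in $R^\J$. For a bound $\Max_n(W)$, the map $h$ sends the $W$-successors of $x$ in $\J$ to $W$-successors of $x$ in $\I$. It does so injectively, as the identity if $W$ is abstract and by (ii) if $W$ is concrete. Thus $x$ has at most $n$ $W$-successors in $\J$. \qed
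\end{proof}

In particular, let $X\subseteq\Delta^\I$ and $Y\subseteq V^\I$ be nonempty sets that contain all the elements $a^\I$ and $e^\I$, respectively, and let $Y$ meet every $d^\I$. Discarding everything outside $X\cup Y$ yields an interpretation, the \emph{restriction} of $\I$ to $X$ and $Y$. The inclusion map satisfies (i) and (ii), so \emph{every restriction of a model is a model}. This gives the main theorem of \cite{source}.

\begin{theorem}\label{thm:open}
Under the open reading, the HOCQA problem for $\DL$ is decidable.
\end{theorem}

\begin{proof}
By (\ref{eq:red}), we must decide whether $\K:=\KB\cup Q\sigma$ has a model. Let $\K$ contain $k$ individual names and $\ell$ constants. Given a model, restrict it to the elements these denote, one element of each data type, and one element of each domain. The result is a model with at most $k+1$ individuals and at most $\ell+|N_D|+1$ values. Up to isomorphism there are finitely many interpretations within these bounds. We list them and evaluate the statements of $\K$ in each. \qed
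\end{proof}

\begin{remark}
Under the open reading we even obtain a finite description of the whole of $\Sigma$. Suppose that $Q$ has $q$ variables. Let $\N_0$ consist of $U$ and the names and constants in $\KB$ and $Q$. Form $\N$ by adding $q$ further names of each kind and $q$ further constants of each data type (all of them, if fewer remain). A permutation of names and constants that respects kinds and data types, and fixes $\N_0$ pointwise, maps solutions to solutions. Every substitution is moved into $\N$ by such a permutation. Hence $\Sigma$ consists exactly of the images of the members of $\Sigma_\N$ under these permutations.
\end{remark}

We turn to the fixed reading, assuming $N_D\neq\emptyset$, since otherwise the readings coincide. Here decidability cannot hold for every $\D$. Take the natural numbers, with the numerals as constants and a facet $f$ denoting an undecidable set. Then $\{\mathsf v/e\}$ is a solution of $T(a,\mathsf v)$ w.r.t.\ $\{\top\sqsubseteq\forall T.f\}$ exactly when $e^\D\in f^\D$.

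Put $V_\D:=\bigcup_{d\in N_D}d^\D$, and let $t^\D$ be the set denoted by a data type term $t$ when complements are taken in $V_\D$. The \emph{counting problem} for $\D$ asks, given $t$ and $n$, whether $|t^\D|\le n$. It is decidable, for instance, for the integers with numerals as constants and facets of the forms ``$\le e$'' and ``$\ge e$''.

\begin{theorem}\label{thm:fixed}
Let $\D$ be a data type map with $N_D\ne\emptyset$. Under the fixed reading, the HOCQA problem for $\DL$ is decidable if and only if the counting problem for $\D$ is decidable.
\end{theorem}

\begin{proof}
For necessity, note that $\top\sqsubseteq{\leq_n}(T\sqcup\neg T).t$ holds in $\I$ exactly when $|t^\I|\le n$. If $\I$ interprets the data symbols as $\D$ does, then $t^\I\supseteq t^\D$, with equality when $V^\I=V_\D$. So the empty query has a solution w.r.t.\ this statement exactly when $|t^\D|\le n$.

For sufficiency, the idea is to cut $V_\D$ down to a finite set, and to recover the missing values as copies of uncounted ones. Let $\K:=\KB\cup Q\sigma$ contain $k$ individual names. Let $n_1,\dots,n_p$ be the numbers in its bounds on concrete roles, one for each bound, and put
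\[
B:=1+(k+1)(n_1+\dots+n_p).
\]
A model of $\K$ with at most $k+1$ individuals has fewer than $B$ counted values.

Partition $V_\D$ into finitely many \emph{regions}, placing two values in the same region when they belong to the same sets $d^\D$, $f^\D$, $\{e^\D\}$, for $d,f,e$ in the vocabulary of $\K$. Form $Y$ by choosing $\min(|\rho|,B)$ values from each region $\rho$. Then $Y$ meets every $d^\D$, and it contains every such $e^\D$, because $\{e^\D\}$ is a region. Call an interpretation \emph{small} if it has at most $k+1$ individuals, its set of values is $Y$, and it interprets $d$, $f$, $e$ as $d^\D\cap Y$, $f^\D\cap Y$, $e^\D$. We claim that $\K$ has a $\D$-model if and only if it has a small model.

A $\D$-model can be restricted to a small model. Conversely, let $\I$ be a small model, with $\Delta^\I$ chosen disjoint from $V_\D$. Each region $\rho\not\subseteq Y$ has $B$ values in $Y$, so one of them, $v_\rho$, is not counted. Let $h\colon V_\D\to Y$ be the identity on $Y$ and send all of $\rho\setminus Y$ to $v_\rho$. Obtain $\J$ from $\I$ by taking $V^\J:=V_\D$, interpreting the data symbols as $\D$ does, and putting $T^\J:=h^{-1}(T^\I)$ for each concrete role name $T$. Condition (i) of Lemma~\ref{lem} holds for $d$, $f$, and $\{e\}$ because $h$ maps each region into itself, and for the other basic terms by construction. Condition (ii) holds because only the values $v_\rho$ have several preimages. Hence $\J$ is a $\D$-model of $\K$, and the claim follows.

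Finally, the regions are the nonempty sets $t^\D$, where $t$ is a conjunction containing each basic data type term or its negation. A decision procedure for the counting problem yields all the numbers $\min(|t^\D|,B)$, and these determine $Y$, with its data symbols, up to isomorphism. We can therefore list the small interpretations, up to isomorphism, and test each of them. \qed
\end{proof}

The five ABox services considered in \cite{source} correspond to the following queries, where $\mathsf v$, $\mathsf c$, and $\mathsf r$ are variables:
\begin{enumerate}
\item \emph{instance checking}: $C(a)$;
\item \emph{instance retrieval}: $C(\mathsf v)$;
\item \emph{role filler retrieval}: $R(a,\mathsf v)$;
\item \emph{concept retrieval}: $\mathsf c(a)$;
\item \emph{role instance retrieval}: $\mathsf r(a,b)$.
\end{enumerate}
All of them are thus decidable under the open reading, and under the fixed reading when the counting problem is decidable. The same is true if an answer is required to hold in \emph{every} admitted model of $\KB$. Indeed, $Q\sigma$ does so exactly when, for each of its literals, the query consisting of the opposite literal has no solution.

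\section{An algorithm for the HOCQA problem for $\DL$}

In this section we adopt the open reading. The proof of Theorem~\ref{thm:open} amounts to the following procedure, in which $x_1,x_2,\ldots$ and $v_1,v_2,\ldots$ are distinct objects.

\medskip
{\small
\begin{algorithmic}[1]
\Procedure{Answers}{$\KB,Q,\N$}
\State $\Sigma':=\emptyset$;
\ForAll{substitutions $\sigma$ for $Q$ with range in $\N$}
  \State $\K:=\KB\cup Q\sigma$;
  \State let $k$ and $\ell$ be the numbers of individual names and constants in $\K$;
  \ForAll{$1\le i\le k+1$ and $1\le j\le \ell+|N_D|+1$}
    \ForAll{interpretations $\I$ on $\{x_1,\dots,x_i\}$ and $\{v_1,\dots,v_j\}$}
      \State add $\sigma$ to $\Sigma'$ if $\I$ is a model of $\K$;
    \EndFor
  \EndFor
\EndFor
\State \Return $\Sigma'$;
\EndProcedure
\end{algorithmic}
}
\medskip

We count $N_D$ as part of the input and allow numbers to be written in binary. No limit is placed on role chains or cardinality restrictions.

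\begin{theorem}\label{thm:alg}
Under the open reading, Procedure \textup{\textsc{Answers}} returns $\Sigma_\N$ in time $2^{\mathcal O(s^3)}$, where $s$ is the total size of $\KB$, $Q$, $\N$, and $N_D$. Under the same reading, deciding whether a given substitution is a solution and deciding whether a knowledge base is consistent are both NP-complete.
\end{theorem}

\begin{proof}
Correctness was shown in the proof of Theorem~\ref{thm:open}. There are at most $s^s$ substitutions. Each interpretation at line~7 has $\mathcal O(s)$ elements and interprets $\mathcal O(s)$ symbols of arity at most two, so it is described by $\mathcal O(s^3)$ bits.

The test at line~8 takes polynomial time. We first compute the extensions of all subterms, from the inside out. An inclusion is then checked by comparing two sets, a chain of length $m$ by $m-1$ compositions of binary relations and a comparison, and a bound by counting successors. This proves the time bound.

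Guessing the interpretation, instead of searching for it, places both decision problems in NP. For hardness, read a propositional formula as a concept $C$, with its letters as concept names. The formula is satisfiable if and only if $\{a:C\}$ is consistent, that is, if and only if the empty substitution is a solution of the empty query w.r.t.\ $\{a:C\}$. \qed
\end{proof}

The time bound in \cite{source} is double-exponential in general, and single-exponential when role chains and qualified cardinality restrictions are excluded. The extra exponential comes from expanding those statements into all their ground instances before branching. Testing them in a given finite interpretation requires no such expansion.

\section{Conclusions and future work}

Under the open reading of data types, the decidability of HOCQA for $\DL$ follows from the fact that restrictions of models are models, and so do an NP bound for recognizing solutions and a single-exponential bound for listing those over a finite set of names. Under the fixed reading, the same lemma shows that HOCQA is decidable precisely when the counting problem for the data type map is.

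Our procedure is an exhaustive search, and we make no claim about its practical performance against the reasoner of \cite{reasoner}. Handing the search to a propositional satisfiability solver would allow such a comparison. It would also be of interest to determine the exact complexity of the fixed reading for the data type maps used in OWL.

\end{document}
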